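# The Minimax Regret of High-Dimensional Kernel Bandits with Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for kernel bandits are usually stated through an upper bound on the noise and the information gain. We show that in high dimension $d$, with action-dependent noise, both can be far too pessimistic. Consider the RKHS unit ball of any kernel $\sum_j a_j\langle x,x'\rangle^j$ on the sphere, for instance a Gaussian or Matérn kernel. Let $\sigma$ be the *smallest* noise level, and suppose that the noise is $O(\sigma)$ on one cap of fixed angular radius. If $d+\sigma^2d^p\ll T\ll\sigma^2d^{p+1}$ with $p\ge3$, we prove that the minimax regret per round converges to $(\sum_{j>p}a_j)^{1/2}$, however large the noise is elsewhere. We determine the limit in the other regimes as well, away from their boundaries. In particular, one noiseless cap allows any fixed accuracy to be reached in $O(d)$ rounds. For the Gaussian kernel such a cap gives regret $O(d^{1/3}T^{2/3}\log^2T)$ in every dimension $d\ge 3$. Randomization is essential: in the same problem, every deterministic policy has linear regret at all horizons polynomial in $d$.

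## 1 Introduction

A kernel bandit policy repeatedly evaluates an unknown function from a reproducing kernel Hilbert space (RKHS) and tries to collect large values. Kirschner and Krause (2018) proposed to let the noise level $\rho(x)$ depend on the action $x$. They observed that a poor action can be worth playing because it is quiet. In their most extreme example, $d$ noiseless actions solve a linear problem on $\mathbb R^d$ in $d$ rounds.

Their Information Directed Sampling (IDS) policies are designed to seek out such actions. The guarantee they prove, however, is of order $R\beta_T\sqrt{T\gamma_T}$. Here $\gamma_T$ is the information gain, $\beta_T$ is a confidence parameter, and $R$ bounds the noise at the actions that an upper confidence bound (UCB) rule would choose. They left open how the regret depends on more general noise functions, and what can be gained by randomizing.

We answer both questions for the standard kernels on a high-dimensional sphere, under a mild condition on the noise function. There appear to be two obstacles. A quiet region may have exponentially small volume and lie far from the optimum. Moreover, the function has about $d^p$ coefficients of degree $p$, so even exact observations seem to require $d^p$ rounds. It turns out that one quiet cap is as good as a quiet sphere, and that almost none of the coefficients have to be learned.

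### 1.1 Related Work

The usual analysis of UCB and IDS gives regret $\tilde O(\gamma_T\sqrt T)$ at constant noise (Srinivas et al., 2010; Kirschner and Krause, 2018). Elimination methods improve this to $\tilde O(\sqrt{T\gamma_T\log|\mathcal X|})$ (Valko et al., 2013; Li and Scarlett, 2022), where $\log|\mathcal X|$ is about $d$ on a discretized sphere. For a polynomial kernel of degree $p$, these bounds become nontrivial after about $d^{2p}$ and $d^{p+1}$ rounds. Ma and Scarlett (2026) give a lower bound of order $\sqrt{T\gamma_T}$, up to logarithms, for general kernels.

Closest to our upper bound is the work of Huang et al. (2021). They use noisy power iteration to obtain the dependence $d^p$ for quadratic rewards and for structured low-rank polynomials, and they obtain bounds linear in $d$ for noiseless low-rank polynomials. Related results treat phase retrieval (Lattimore and Hao, 2021) and ridge functions (Rajaraman et al., 2024). Our noisy lower bounds use the same kind of hidden direction as these papers. Djolonga et al. (2013) optimize RKHS functions that are assumed to depend on few directions. We make no assumption on rank or degree, and we explore only inside a cap.

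A staircase indexed by polynomial degree is known for the error of kernel regression (Ghorbani et al., 2021). Berman (1980) showed that an isotropic Gaussian process on the sphere of a Hilbert space is determined by its values on any open set, which is the qualitative reason why a cap can suffice. Kunsch (2018) showed that randomization can break the curse of dimensionality for uniform approximation in Hilbert spaces, using general linear measurements rather than function values.

We also borrow two techniques. One is the energy increment argument of weak regularity (Frieze and Kannan, 1999; Fernandez de la Vega et al., 2005). The other is the fact that random sketches preserve large singular values up to a Frobenius error (Andoni and Nguyen, 2013).

### 1.2 Contributions

- In Section 3 we determine the limiting minimax regret, including its constant. We also find the number of rounds needed for a fixed accuracy, up to factors independent of $d$ and $\sigma$. To our knowledge the upper bound is new even for homoscedastic noise.
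- In Sections 4 and 5 we develop the tools for the upper bound. The main one approximately maximizes an arbitrary multilinear form of order $j\ge3$ from $O(d+\sigma^2d^j)$ noisy evaluations.
- In Section 6 we show that randomization and adaptivity are both necessary. We also prove a sublinear regret bound with polynomial dependence on $d$ for the Gaussian kernel with a noiseless cap.

## 2 Problem Statement

The action set $\mathcal X$ is the unit sphere of $\mathbb R^d$. The kernel is $\kappa(\langle x,x'\rangle)$, where
$$\kappa(s)=\sum_{j\ge0}a_js^j,\qquad a_j\ge0,\qquad\sum_ja_j=1,$$
and $\kappa$ does not depend on $d$. By Schoenberg (1942), these are all the normalized continuous isotropic kernels that are positive definite on spheres of every dimension. Our results are expressed through the tails
$$e_p=\Big(\sum_{j>p}a_j\Big)^{1/2}.$$

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the Frobenius norm of a tensor or multilinear map. The reward function lies in the RKHS unit ball, so it has a representation
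$$f(z)=\sum_{m\ge0}\sqrt{a_m}\,\langle\theta_m,z^{\otimes m}\rangle,\qquad\theta_m\text{ symmetric},\qquad\sum_m\|\theta_m\|^2\le1.\tag{1}$$
We fix one such representation. It extends $f$ to the closed unit ball of $\mathbb C^d$, where $|f|\le1$, and the extension is holomorphic in the interior. On the real ball,
$$|f(z)-f(z')|\le\omega(|z-z'|),\qquad\omega(s)^2=\sum_ma_m\min(ms,2)^2,\tag{2}$$
and $\omega(s)\to0$ as $s\to0$. Only points of the sphere can be evaluated.

In round $t$ the policy chooses $x_t$ and observes $f(x_t)+\epsilon_t$. Given the past, including $x_t$ and the policy's random choices so far, the noise satisfies
$$\mathbb E\,e^{\lambda\epsilon_t}\le e^{\lambda^2\rho(x_t)^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
The measurable function $\rho:\mathcal X\to[0,\infty)$ is known. With $\Delta(x)=\max_{\mathcal X}f-f(x)$, the regret is $R_T=\sum_{t\le T}\Delta(x_t)$. The minimax regret $R_T^*$ is the infimum over policies of the supremum of $\mathbb ER_T$ over all admissible functions and noise processes.

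A *cap of size* $r\in(0,1]$ is a set $\{x\in\mathcal X:\langle x,\bar x\rangle\ge1-r\}$ with $\bar x\in\mathcal X$. For fixed $r<1$, its share of the sphere is exponentially small in $d$.

**Example 1 (One quiet cap).** For the Gaussian kernel $\exp(-|x-x'|^2/2)$, the weights $a_j$ are the Poisson probabilities with mean one. Let $T=d^{5/2}$. If $\rho=1$ everywhere, our results give $R_T^*/T\to e_2\approx0.283$. Now lower $\rho$ to $1/d$ on one cap of fixed size. The limit drops to $e_4\approx0.060$, and it stays there if the noise outside the cap is increased arbitrarily. No deterministic policy improves on $e_2$.

## 3 The Minimax Regret

Our main result is the following upper bound.

**Theorem 1 (Upper bound).** *Fix $\kappa$, $r$, an integer $p\ge2$ and $\eta>0$. There are $C$ and $d_0$, depending only on these, with the following property. If $d\ge d_0$ and $\rho\le\sigma$ on a cap of size $r$, then one policy satisfies, for all $T$ and all admissible functions and noise processes,*
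$$\mathbb ER_T\le(e_p+\eta)T+C\big(d+\sigma^2d^p+\sigma^2d^2\log^5d\big).$$

The policy uses no information about $\rho$ outside the cap. The next theorem shows that its guarantee cannot be improved even when the noise is $\sigma$ everywhere.

**Theorem 2 (Lower bounds).** *Fix $\kappa$, an integer $p\ge0$ and $\eta>0$. There are $c>0$ and $d_0$ such that, for $d\ge d_0$ and $\rho\ge\sigma$ on $\mathcal X$:*

*(a) if $T\le c\,\sigma^2d^{p+1}$, then $R_T^*\ge(e_p-\eta)T$;*

*(b) if $T\le c\,(d+\sigma^2d^2)$, then $R_T^*\ge(e_0-\eta)T$.*

**Corollary 3.** *Let $\rho$ and $T$ depend on $d$, and put $\sigma=\inf\rho$. Suppose that $\rho\le L\sigma$ on a cap of size $r$, with $L$ and $r$ fixed. As $d\to\infty$,*
$$\frac{R_T^*}{T}\longrightarrow\begin{cases}e_0&\text{if }T\ll d+\sigma^2d^2,\\ e_p&\text{if }d+\sigma^2(d^p+d^2\log^5d)\ll T\ll\sigma^2d^{p+1},\quad p\ge2,\\ 0&\text{if }d+\sigma^2d^p\ll T\text{ for every }p.\end{cases}$$
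*Here $\ll$ means that the ratio tends to zero. Moreover, if $p\ge3$ and $e_p<\varepsilon<e_{p-1}$, the smallest $T\ge1$ with $R_T^*\le\varepsilon T$ is $\Theta(d+\sigma^2d^p)$.*

*Proof.* Everything follows from Theorems 1 and 2, except the upper bound in the first case. For that, play uniformly at random. By (1), $\max f-f(0)\le e_0$. By (5) below, $\mathbb Ef(x_t)\ge f(0)-d^{-1/2}$. ∎

The staircase has no step at $e_1$, because the linear and quadratic parts become exploitable at the same scale.

The theorems also cover noise that varies gradually over many orders of magnitude. Let $\rho(x)^2=d^{s(x)}$, where $s$ has minimum $s_*$ and a Lipschitz constant, both independent of $d$. Let $T=d^\alpha$ with $\alpha>\max(1,2+s_*)$ and $\alpha-s_*$ not an integer. Applying Theorem 1 to a small cap around a minimizer of $s$, together with Theorem 2(a), gives $R_T^*/T\to e_{\lfloor\alpha-s_*\rfloor}$.

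We outline the proof of Theorem 1 here and complete it in Appendix A. The policy grows a subspace $U$ whose dimension stays bounded as $d\to\infty$. At points of $U$ near the cap, it searches for a large derivative of order at most $p$ in directions orthogonal to $U$. It then adds these directions to $U$. Each success captures a fixed share of the norm in (1), so there can be only boundedly many.

Once no large derivative remains near the cap, analytic continuation shows that none remains elsewhere in $U$. Restricting attention to $U$ then loses about $e_p$ at most, and optimizing over $U$ is a problem of bounded dimension. The difficult part is to find the directions within the stated budget.

## 4 Estimating Derivatives from a Quiet Cap

In this section and the next, $\rho\le\sigma$ on the cap of size $r$ around $\bar x$. Fix $p\ge2$ and $0<\delta\le r/3$. Constants $C$ may depend on $p$ and $\delta$.

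For a subspace $U$, define its *energy* $\mathcal E(U)=\sum_m\|\theta_m|_{U^{\otimes m}}\|^2\le1$. We first expand $f$ around a point of $U$.

**Lemma 4.** *Let $U,E_0,\dots,E_j$ be mutually orthogonal subspaces, let $E=\bigoplus_lE_l$, and let $z\in U$ with $|z|<1$. There are numbers $c_\alpha\ge0$ and tensors $\Theta_\alpha$, indexed by $\alpha\in\mathbb N_0^{j+1}$, with the following properties. Whenever $v_l\in E_l$ and $|z|^2+\sum_l|v_l|^2\le1$,*
$$f\Big(z+\sum_lv_l\Big)=\sum_\alpha\sqrt{c_\alpha}\,\Big\langle\Theta_\alpha,\bigotimes_lv_l^{\otimes\alpha_l}\Big\rangle,\qquad\sum_\alpha c_\alpha\prod_l|v_l|^{2\alpha_l}\le1.\tag{3}$$
*Moreover, $\sum_{\alpha\ne0}\|\Theta_\alpha\|^2\le\mathcal E(U\oplus E)-\mathcal E(U)$.*

*Proof.* Let $M_{i,\alpha}=(i+|\alpha|)!/(i!\,\alpha!)$, and let $\theta_{i,\alpha}$ be the restriction of $\theta_{i+|\alpha|}$ to $U^{\otimes i}\otimes\bigotimes_lE_l^{\otimes\alpha_l}$. By symmetry,
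$$\sum_{i,\alpha}M_{i,\alpha}\|\theta_{i,\alpha}\|^2=\mathcal E(U\oplus E),$$
and the terms with $\alpha=0$ sum to $\mathcal E(U)$. Set
$$c_\alpha=\sum_ia_{i+|\alpha|}M_{i,\alpha}|z|^{2i},\qquad\Theta_\alpha=c_\alpha^{-1/2}\sum_i\sqrt{a_{i+|\alpha|}}\,M_{i,\alpha}\,\theta_{i,\alpha}[z^{\otimes i},\cdot\,],$$
with $\Theta_\alpha=0$ if $c_\alpha=0$. The multinomial theorem gives the expansion in (3). It also shows that the second sum in (3) equals $\kappa(|z|^2+\sum_l|v_l|^2)$. Cauchy–Schwarz gives absolute convergence and $\|\Theta_\alpha\|^2\le\sum_iM_{i,\alpha}\|\theta_{i,\alpha}\|^2$. ∎

The case of a single block $E$ has two useful consequences. If $|z|\le1-\delta$, then $c_j\le\delta^{-j}$ and $\nabla^jf(z)|_E=j!\sqrt{c_j}\,\Theta_j$. With $K=p!\,\delta^{-p/2}$, this gives
$$\big\|\nabla^jf(z)|_E\big\|\le K\sqrt{\mathcal E(U\oplus E)-\mathcal E(U)}\le K,\qquad1\le j\le p.\tag{4}$$

Next, let $w_0$ be a uniformly random unit vector in $E$, and let $n=\dim E$. For $\alpha\ge1$,
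$$\mathbb E\langle\Theta_\alpha,w_0^{\otimes\alpha}\rangle^2\le\mathbb E\|\Theta_\alpha[w_0,\cdot\,]\|^2=\|\Theta_\alpha\|^2/n.$$
Cauchy–Schwarz therefore yields
$$\mathbb E\Big(f\big(z+\sqrt{1-|z|^2}\,w_0\big)-f(z)\Big)^2\le\frac1n.\tag{5}$$
Thus an interior point can be evaluated approximately by padding it with a random direction.

For a subspace $U$ containing $\bar x$, put
$$z_0=(1-2\delta)\bar x,\qquad B(U)=\{z\in U:|z-z_0|\le\delta\}.$$
Points of $B(U)$ have norm at most $1-\delta$. Every unit vector whose projection onto $U$ lies in $B(U)$ belongs to the cap.

**Lemma 5 (Probes).** *Let $\bar x\in U$, $z\in B(U)$ and $1\le j\le p$. Let $E_0,\dots,E_j$ be mutually orthogonal $n$-dimensional subspaces of $U^\perp$, and let $A$ be the restriction of $\nabla^jf(z)$ to $E_1\times\dots\times E_j$. There is a Hilbert-space-valued multilinear map $\Theta$ on this product, with $\|\Theta\|\le1$, for which the following holds.*

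*Take unit vectors $w_i\in E_i$, a number $\tau>0$, and $b\in(0,1]$ with $b^{j+2}\ge C/n$. From at most $C(1+\sigma^2b^{-j}\tau^{-2})$ evaluations in the cap, one can compute $Y$ such that, conditionally on the past,*
$$\mathbb E\big(Y-A(w_1,\dots,w_j)\big)^2\le b^2\,|\Theta(w_1,\dots,w_j)|^2+\tau^2.$$

*Proof.* Let $h_0=\sqrt{\delta/p}$, and define $h,s\ge0$ by
$$h^2=b\,h_0^{j+2}/2,\qquad s^2=1-|z|^2-jh^2.$$
Draw a fresh uniform unit vector $w_0\in E_0$. For $\chi\in\{\pm1\}^j$, the point $x_\chi=z+sw_0+h\sum_i\chi_iw_i$ lies in the cap. Consider
$$D=(2h)^{-j}\sum_\chi\chi_1\cdots\chi_j\,f(x_\chi).$$
When we insert (3), only indices with $\alpha_1,\dots,\alpha_j$ all odd survive. The index $(0,1,\dots,1)$ contributes exactly $A(w)$, where $w=(w_1,\dots,w_j)$.

For each surviving $\alpha$, let $\Theta_\alpha[w]$ be obtained by contracting one slot of block $i$ with $w_i$, for $i=1,\dots,j$. Define $\Theta(w)=(\Theta_\alpha[w])_\alpha$. This map is multilinear, has $\|\Theta\|\le1$, and does not depend on $b$ or $\tau$.

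The remaining terms with $\alpha_0=0$ have $|\alpha|\ge j+2$. Since $h\le h_0$, Cauchy–Schwarz and (3) bound the square of their sum by
$$|\Theta(w)|^2\sum_{\alpha_0=0,\ |\alpha|\ge j+2}c_\alpha h^{2(|\alpha|-j)}\le h^4h_0^{-2j-4}\,|\Theta(w)|^2.$$
The terms with $\alpha_0\ge1$ contain a factor $w_0$. As in (5), their sum has second moment at most $h^{-2j}|\Theta(w)|^2/n$. Hence
$$\mathbb E(D-A(w))^2\le\big(b^2/2+2h^{-2j}/n\big)|\Theta(w)|^2\le b^2|\Theta(w)|^2,$$
where the last step uses $b^{j+2}\ge C/n$.

Finally, obtain $Y$ by replacing each $f(x_\chi)$ with the average of $\max\{1,\lceil\sigma^2h^{-2j}\tau^{-2}\rceil\}$ observations. Given $w_0$, the difference $Y-D$ has mean zero and variance at most $\tau^2$. ∎

The form of this error matters. Along random directions $A(w)$ has size only $n^{-j/2}$, so a small constant bias would overwhelm it. Because $\Theta$ is multilinear, the bias shrinks at the same rate.

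## 5 A Power Method on Growing Subspaces

In the setting of Lemma 5, let $\|A\|_{\mathrm{inj}}$ be the maximum of $A(w)$ over unit vectors $w_i\in E_i$. To approach it, we first maximize over random subspaces of constant dimension. We then repeatedly double their dimensions, updating one vector at a time.

For subspaces $V_i\subset E_i$, write $V=(V_1,\dots,V_j)$ and
$$\nu(V)=\prod_i(n/\dim V_i)^{1/2}.$$
Call $V$ a *random tuple* if the $V_i$ are independent and uniformly distributed with prescribed dimensions. The projection onto $V_i$ then has mean $(\dim V_i/n)I$, so
$$\mathbb E\,\nu(V)^2\|A|_V\|^2=\|A\|^2\le K^2,\qquad\mathbb E\,\nu(V)^2\|\Theta|_V\|^2\le1.\tag{6}$$

Given unit vectors $w_l\in V_l$ for $l\ne i$, define
$$\Phi_V(w_{-i})=\nu(V)\max_{w_i\in V_i,\ |w_i|=1}A(w).$$
The next lemma holds uniformly in $w_{-i}$. We may therefore apply it to vectors chosen from earlier observations.

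**Lemma 6.** *Let $V$ and $V'$ be random tuples that agree outside slot $i$, with $\dim V_i\ge m$ and $\dim V_i'\ge m$. Then*
$$\mathbb E\sup_{w_{-i}}\big|\Phi_V(w_{-i})-\Phi_{V'}(w_{-i})\big|\le3Km^{-1/4}.$$

*Proof.* Regard $\prod_{l\ne i}(n/\dim V_l)^{1/2}A$ as an operator $G:\bigotimes_{l\ne i}V_l\to E_i$. It is independent of $V_i$, and $\mathbb E\|G\|\le K$ by (6).

Let $k=\dim V_i$, let $P$ be the projection onto $V_i$, and put $Q=(n/k)P-I$. With $\bar w=\bigotimes_{l\ne i}w_l$ we have $\Phi_V=\sqrt{n/k}\,|PG\bar w|$. Consequently,
$$\big|\Phi_V-|G\bar w|\big|^2\le\big|\Phi_V^2-|G\bar w|^2\big|\le\|G^\top QG\|.$$

In any fixed orthonormal basis, every entry of $Q$ has second moment at most $2/k$. For diagonal entries, this follows from $\operatorname{Var}P_{11}=2k(n-k)/(n^2(n+2))$. For the others, the identity $\sum_lP_{1l}^2=P_{11}$ and symmetry give $\mathbb EP_{12}^2\le k/n^2$.

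Working in an eigenbasis of $GG^\top$, we obtain
$$\mathbb E\big[\|G^\top QG\|^2\mid G\big]\le2\|G\|^4/k.$$
Thus $\mathbb E\sup\big|\Phi_V-|G\bar w|\big|\le(2/m)^{1/4}K$. The same holds for $V'$, with the same $G$. ∎

**Lemma 7.** *For every $\xi>0$ there are $C$ and $n_0$, depending only on $p,\delta,\xi$, with the following property. For $n\ge n_0$, one can find unit vectors $w_i\in E_i$ with $\mathbb EA(w)\ge\|A\|_{\mathrm{inj}}-\xi$ from at most*
$$C\big(n+\sigma^2n^j+\sigma^2n^2\log^5n\big)$$
*evaluations in the cap.*

*Proof.* Let $m_0<n$ be a constant chosen below. Put $m_l=\min(n,2^lm_0)$, and let $\ell$ be the first index with $m_\ell=n$. Define
$$b_0=m_0^{-1/(2p+4)},\qquad b_l=\begin{cases}m_l^{-1/(2p+4)}&\text{if }j\ge3,\\ b_0/\ell&\text{if }j\le2,\end{cases}\qquad1\le l\le\ell.$$
For large $n$, all these values are allowed in Lemma 5. Every subspace below is drawn afresh, so the current tuple is always a random tuple. We track the *value* $\nu(V)A(w)$.

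*Initialization.* Draw $V$ with all dimensions equal to $m_0$. Applying Lemma 6 once per slot, starting from $(E_1,\dots,E_j)$, gives
$$\mathbb E\,\nu(V)\|A|_V\|_{\mathrm{inj}}\ge\|A\|_{\mathrm{inj}}-3jKm_0^{-1/4}.$$
Probe all $m_0^j$ entries of $A|_V$ in orthonormal bases, with $b=b_0$ and $\tau^2=b_0^2n^{-j}$. By (6), the estimate $\hat A$ satisfies
$$\mathbb E\,\nu(V)^2\|\hat A-A|_V\|^2\le2b_0^2.$$
Let $w$ maximize $\hat A$. This loses at most a further $3b_0$ in expected value.

*Updates.* For $l=1,\dots,\ell$ and $i=1,\dots,j$, replace $V_i$ by a fresh subspace of dimension $m_l$, obtaining a tuple $V'$. Define $g\in V_i'$ by
$$\langle g,v\rangle=\nu(V')A(w_1,\dots,w_{i-1},v,w_{i+1},\dots,w_j)\qquad\text{for }v\in V_i'.$$
Estimate its $m_l$ coordinates by probes with $b=b_l$ and $\tau^2=b_l^2m_{l-1}^{j-1}n^{-j}$. Since $\nu(V')^2m_l\le n^j/m_{l-1}^{j-1}$, the estimate satisfies
$$\mathbb E|\hat g-g|^2\le b_l^2\,\mathbb E\,\nu(V')^2\|\Theta|_{V'}\|^2+\nu(V')^2m_l\tau^2\le2b_l^2.$$

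Replace $w_i$ by $\hat g/|\hat g|$, or by any unit vector of $V_i'$ if $\hat g=0$. The old value was at most $\Phi_V(w_{-i})$. The new value is at least $|g|-2|\hat g-g|$, and $|g|=\Phi_{V'}(w_{-i})$. By Lemma 6, the expected value drops by at most $3Km_{l-1}^{-1/4}+3b_l$.

At the end $\nu(V)=1$. The losses sum to at most $Cm_0^{-1/(2p+4)}$, with $C$ depending only on $p$ and $\delta$. Choose $m_0$ so that this is at most $\xi$.

*Cost.* The initialization takes at most $C(1+\sigma^2n^j)$ evaluations. An update at level $l$ takes at most
$$C\big(m_l+\sigma^2n^j\,b_l^{-j-2}\,m_l^{2-j}\big).$$
We have $\sum_lm_l\le3n$. For $j\ge3$, the factor $b_l^{-j-2}m_l^{2-j}$ is at most $m_l^{-1/2}$, which is summable. For $j\le2$, the second term is at most $C\sigma^2n^2\ell^4$, and there are $\ell=O(\log n)$ levels. ∎

## 6 The Role of Randomization and Adaptivity

The method of Section 5 draws random subspaces and lets each probe depend on earlier ones. Neither randomness nor adaptivity can be dispensed with.

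**Theorem 8.** *Fix $\kappa$, an integer $p\ge0$ and $\eta>0$. There are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$.*

*(a) For any $\rho$ and any $T\le c\,d^{p+1}$, every deterministic policy has worst-case regret at least $(e_p-\eta)T$.*

*(b) Let $\rho\ge\sigma$, and let $T\le c\,\sigma^2d^{p+2}$ actions be chosen independently of the observations. Any action computed from the resulting data has worst-case expected gap at least $e_p-\eta$.*

The proof is in Appendix B. Part (a) covers UCB and deterministic IDS with any information function. It uses the fact that zero noise satisfies the subgaussian condition, so a policy cannot count on the observations as a source of randomness.

| Policies | Rounds needed |
|---|---|
| Unrestricted | $\Theta(d+\sigma^2d^p)$ |
| Deterministic | $\Omega(d^p+\sigma^2d^p)$ |
| Nonadaptive exploration, then commit | $\Omega(d+\sigma^2d^{p+1})$ |

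*Table 1: Rounds needed for average regret $\varepsilon\in(e_p,e_{p-1})$, with $p\ge3$, under the assumptions of Corollary 3.*

Theorem 1 fixes the accuracy before the dimension. For very smooth kernels and a noiseless cap, a different estimator gives a rate that holds uniformly in the dimension.

**Theorem 9.** *Suppose that $\kappa$ is entire, as it is for Gaussian kernels, and that $\rho=0$ on a cap of size $r$. For all $d,T\ge3$,*
$$R_T^*\le C\,d^{1/3}T^{2/3}\log^2T,$$
*where $C$ depends only on $\kappa$ and $r$.*

The proof in Appendix C shows that one random great circle gives a nearly unbiased estimate of every value $f(x)$, with variance bounded independently of $d$. For the Gaussian kernel, $e_p>0$ for every $p$. At $T=d^\alpha$ with any fixed $\alpha>1$, randomized policies therefore achieve polynomially sublinear regret, while deterministic policies suffer $\Omega(T)$.

## 7 Conclusion and Future Work

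In high dimension, the minimax regret of a kernel bandit is governed by the quietest cap. The number of coefficients $d^p$ enters only multiplied by the variance on that cap, provided that the policy randomizes.

Several questions remain open. The constants $C$ and $d_0$ in Theorem 1 grow very quickly as $\eta$ or $r$ decreases, so the policy is not a practical proposal. We have not determined the limit when $T$ has the same order as a threshold, and a logarithmic gap remains at $\sigma^2d^2$. We do not know whether the exponent $2/3$ in Theorem 9 is optimal. Finally, it would be valuable to find gap estimates and an information function with which IDS attains these rates.

## References

- A. Andoni and H. L. Nguyen. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.
- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
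- S. M. Berman. Isotropic Gaussian processes on the Hilbert sphere. *Annals of Probability*, 1980.
- J. Djolonga, A. Krause and V. Cevher. High-dimensional Gaussian process bandits. *NeurIPS*, 2013.
- W. Fernandez de la Vega, M. Karpinski, R. Kannan and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- R. J. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. *Journal of Complexity*, 2018.
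- T. Lattimore and B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 1942.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

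## Appendix A. Proof of Theorem 1

We assume $\eta<1$ and prove the bound with $10\eta$ in place of $\eta$. Choose $0<\delta\le r/3$ with $\omega(\delta)\le\eta$. Throughout, $d$ is sufficiently large in terms of $\kappa,r,p,\eta$, and $n=\lfloor d/(2p+2)\rfloor$.

**Step 1) Continuation from the cap.** Let $H=(2(p+1)/\delta)^{p+1}$. By Cauchy's estimates, on the complex ball of radius $1-\delta/2$, all derivatives of $f$ of order at most $p+1$ along unit vectors are bounded by $H$.

There is a number $\zeta>0$, independent of $d$ and $U$, with the following property. If $g$ is holomorphic and bounded by $H$ on that ball, and $\bar x\in U$, then
$$\sup_{B(U)}|g|\le\zeta\quad\Longrightarrow\quad|g(u)|\le\eta\ \text{ for all }u\in U\text{ with }|u|\le1-\delta.\tag{7}$$

To see this, consider $s\mapsto g(z_0+s(u-z_0))$. It is holomorphic and bounded by $H$ on the complex $\delta/4$-neighborhood $\Omega$ of $[0,1]$. It is bounded by $\zeta$ on $I=[0,\delta/2]$. Let $a>0$ be the harmonic measure of $I$ in $\Omega\setminus I$, seen from the point $1$. This number depends only on $\delta$. The two-constants theorem (Ransford, 1995) gives $|g(u)|\le\zeta^aH^{1-a}$, so $\zeta=(\eta/H)^{1/a}$ suffices.

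**Step 2) A subspace with small transverse derivatives loses little.** Define
$$\beta(U)=\max\big\{|\nabla^jf(z)[v,\dots,v]|:\ z\in B(U),\ v\perp U,\ |v|\le1,\ 1\le j\le p\big\}.$$
Suppose that $\beta(U)\le\zeta$. Let $x^*$ be an optimal action, and write $(1-\delta)x^*=u+v$ with $u\in U$ and $v\perp U$. Sorting the terms of (1) by their degree in $v$ gives
$$f(u+v)=f(u)+\sum_{j=1}^p\frac{\nabla^jf(u)[v,\dots,v]}{j!}+\sum_{m>p}\sqrt{a_m}\,\langle\theta_m,\Pi_m(u+v)^{\otimes m}\rangle.$$
Here $\Pi_m$ is the orthogonal projection onto the span of products with more than $p$ factors in $U^\perp$ and the remaining factors in $U$.

By (7), each derivative in the first sum is at most $\eta$. By Cauchy–Schwarz, the second sum is at most $e_p$. Together with (2), this gives
$$f(x^*)\le\max_{u\in U,\ |u|\le1-\delta}f(u)+e_p+3\eta.\tag{8}$$
This inequality remains true when $U$ is enlarged.

**Step 3) Finding such a subspace.** Set
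$$\mu=(4p+4)^{-p},\qquad\xi=\mu\zeta\eta/10,\qquad M=\big\lceil(2K/(\mu\zeta\eta))^2\big\rceil.$$
Start from $U_1=\operatorname{span}(\bar x)$. For $m=1,\dots,M$, the policy does the following.

1. Choose a $(\xi/H)$-net $Z$ of $B(U_m)$. Since $\dim U_m\le1+pM$, its size can be bounded independently of $d$.
2. Draw a uniformly random orthonormal basis of $U_m^\perp$. Let $E_0,\dots,E_p$ be spanned by consecutive groups of $n$ basis vectors.
3. For each $z\in Z$ and $1\le j\le p$, run Lemma 7 with accuracy $\xi$. Estimate the resulting value $\nabla^jf(z)[w]$ by a probe with $b=\tau=\xi/(2p|Z|)$.
4. Choose the tuple $w$ with the largest estimate, and put $U_{m+1}=U_m\oplus\operatorname{span}(w)$.

Let $\lambda_m$ be the true value of the chosen tuple. By (4),
$$\lambda_m\le K\big(\mathcal E(U_{m+1})-\mathcal E(U_m)\big)^{1/2}.$$
Cauchy–Schwarz then gives
$$\sum_{m=1}^M\lambda_m\le K\sqrt M.\tag{9}$$

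For a lower bound on $\lambda_m$, condition on the history before iteration $m$. By the derivative bounds in Step 1, there are $z\in Z$, $j\le p$ and a unit vector $v\perp U_m$ such that $S=\nabla^jf(z)|_{U_m^\perp}$ satisfies
$$|S[v,\dots,v]|\ge\beta(U_m)-\xi.$$

We must check that restricting $S$ to separate blocks preserves part of this value. Let $N=\dim U_m^\perp\ge d/2$, and let $P_i$ project onto $E_i$. Conditionally on the unordered basis, averaging over its ordering gives
$$\mathbb E\,S[P_1v,\dots,P_jv]=q\sum_{i_1,\dots,i_j\text{ distinct}}S_{i_1\dots i_j}v_{i_1}\cdots v_{i_j},$$
where
$$q=\frac{n^j}{N(N-1)\cdots(N-j+1)}\in[\mu,1].$$

By (4) and Cauchy–Schwarz, the terms of $S[v,\dots,v]$ with a repeated index sum to at most $K\big(\binom j2\sum_iv_i^4\big)^{1/2}$ in absolute value. In a random basis, $\mathbb E\sum_iv_i^4=3/(N+2)$. Therefore
$$\mathbb E\,\big\|S|_{E_1\times\dots\times E_j}\big\|_{\mathrm{inj}}\ge\mu\,|S[v,\dots,v]|-2Kp/\sqrt d\ge\mu\beta(U_m)-2\xi.$$

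Lemma 7 loses at most $\xi$ in expectation. The largest error among the $p|Z|$ final probes has expectation at most $\xi$, so selecting by the estimates loses at most $2\xi$. Hence
$$\mathbb E\lambda_m\ge\mu\,\mathbb E\beta(U_m)-5\xi.$$
Combining this with (9),
$$\mathbb E\min_{m\le M}\beta(U_m)\le\frac{K/\sqrt M+5\xi}{\mu}\le\zeta\eta.$$
By Markov's inequality, (8) holds for $U=U_{M+1}$ with probability at least $1-\eta$.

**Step 4) Committing to an action.** Choose a net of $B(U)$, of size bounded independently of $d$, whose mesh $s$ satisfies $\omega(s)\le\zeta/4$. Pad each net point as in (5), using an $n$-dimensional subspace of $U^\perp$, and evaluate it $\lceil C(1+\sigma^2)\rceil$ times. For large $C$ and $d$, Chebyshev's inequality shows that all the averages are within $\zeta/4$ of the corresponding values of $f$, with probability at least $1-\eta$.

Choose a function $\hat f$ of the form (1) that fits these averages within $\zeta/4$, or put $\hat f=0$ if there is none. On the event above such a function exists, and $|f-\hat f|\le\zeta$ on $B(U)$ by (2). By (7), $|f-\hat f|\le\eta$ on the ball of radius $1-\delta$ in $U$.

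Let $\hat u$ maximize $\hat f$ on that ball. With probability at least $1-2\eta$,
$$f(x^*)-f(\hat u)\le e_p+5\eta.$$
The difference is always at most $2$. In all remaining rounds, play $\hat u$ with a random padding. By (5), the expected gap is at most $e_p+9\eta+n^{-1/2}\le e_p+10\eta$.

The exploration consists of boundedly many calls to Lemma 7 and $O(1+\sigma^2)$ further evaluations. Each evaluation has regret at most $2$, which gives the stated bound. ∎

## Appendix B. Proofs of the Lower Bounds

Let $u$ be uniform on the sphere. We use the standard moment bound
$$\mathbb E\langle u,x\rangle^{2i}\le(2i-1)!!\,d^{-i}\qquad\text{for }|x|=1.\tag{10}$$

Choose $J>p$ such that $\bar e=(\sum_{p<j\le J}a_j)^{1/2}\ge e_p-\eta/2$. We may assume $\bar e>0$. Put
$$g(s)=\bar e^{-1}\sum_{p<j\le J}a_js^j,\qquad f_u(x)=g(\langle u,x\rangle).$$
The function $f_u$ has the form (1), with $\theta_j=\sqrt{a_j}\,u^{\otimes j}/\bar e$ for $p<j\le J$. Moreover, on $[-1,1]$,
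$$g(1)=\bar e,\qquad|g(s)|\le\bar e\,|s|^{p+1},\qquad|g'(s)|\le J|s|^p.$$
Hence $\Delta(x)\ge\bar e\,(1-|\langle u,x\rangle|)$.

We use Gaussian noise of variance $\rho(x)^2$. For Theorems 2 and 8(b), it suffices to show that $\mathbb E|\langle u,x\rangle|\le\eta/2$ on average over the actions in question.

**Proof of Theorem 2(a).** Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the history under the zero function and under $f_u$. The chain rule and (10) show that the average over $u$ of $\mathrm{KL}(\mathbb P_0\|\mathbb P_u)$ is at most
$$\frac{(2p+1)!!\,T}{2\sigma^2d^{p+1}}.$$
The statistic $T^{-1}\sum_t|\langle u,x_t\rangle|$ takes values in $[0,1]$. Averaged over $u$, its mean under $\mathbb P_0$ is at most $d^{-1/2}$. By Pinsker's and Jensen's inequalities, its averaged mean under $\mathbb P_u$ is at most $d^{-1/2}+\sqrt{(2p+1)!!\,c}$. This is below $\eta/2$ for small $c$ and large $d$. ∎

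The next two proofs use an integration by parts, as in the van Trees inequality.

**Lemma 10.** *Suppose that $\rho\ge\sigma>0$ and that the reward function is $f_u$. Any action $\hat x$ computed from the first $T$ rounds satisfies*
$$\mathbb E\langle u,\hat x\rangle^2\le\frac1d+\frac1{2\sigma d}\Big(\sum_{t\le T}\mathbb E\,g'(\langle u,x_t\rangle)^2\Big)^{1/2}.$$

*Proof.* For fixed $\hat x$, the function $\psi(u)=\langle u,\hat x\rangle^2-1/d$ is an eigenfunction of the spherical Laplacian with eigenvalue $-2d$. Its spherical gradient has norm at most one.

Let $W$ be the spherical gradient in $u$ of the log-likelihood of the history. Integrating by parts in $u$ for each history gives
$$\mathbb E\psi(u)=\frac{\mathbb E\langle\nabla\psi(u),W\rangle}{2d}.$$
Explicitly,
$$W=\sum_t\frac{\epsilon_t\,g'(\langle u,x_t\rangle)}{\rho(x_t)^2}\,(I-uu^\top)x_t.$$
Given $u$, this is a martingale. Hence $\mathbb E|W|^2\le\sigma^{-2}\sum_t\mathbb E\,g'(\langle u,x_t\rangle)^2$, and the claim follows. ∎

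**Proof of Theorem 2(b).** Use the construction with $p=0$. Either $T\le2c\sigma^2d^2$ or $T\le2cd$. In the first case, Lemma 10 gives $\mathbb E\langle u,x_t\rangle^2\le1/d+J\sqrt c$.

In the second case, choose orthonormal vectors $q_1,\dots,q_T$ successively so that $x_t\in\operatorname{span}(q_1,\dots,q_t)$. Reveal $\langle u,q_t\rangle$ after round $t$. The observations can be generated from these numbers and independent noise. By rotation invariance and induction, the revealed numbers have the law of the first $T$ coordinates of a uniform unit vector. Thus $\mathbb E\langle u,x_t\rangle^2\le T/d\le2c$.

In both cases, small $c$ and large $d$ give the claim. ∎

**Proof of Theorem 8(b).** The design is independent of $u$, so (10) gives
$$\mathbb E\,g'(\langle u,x_t\rangle)^2\le J^2(2p-1)!!\,d^{-p}.$$
Lemma 10 yields $\mathbb E\langle u,\hat x\rangle^2\le1/d+J\sqrt{(2p-1)!!\,c}$, which can be made as small as required. ∎

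**Proof of Theorem 8(a).** Let $x_1,\dots,x_T$ be the actions played when all observations are zero. Put $\phi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j>p}$, so that $|\phi(x)|=e_p$ on the sphere. Let $P$ project onto the span of the $\phi(x_t)$, and let $\Sigma=\mathbb E\,\phi(u)\otimes\phi(u)$.

With $u'$ an independent copy of $u$, (10) gives
$$\|\Sigma\|^2=\mathbb E\langle\phi(u),\phi(u')\rangle^2\le e_p^4\,(2p+1)!!\,d^{-p-1}.$$
Since $P$ has rank at most $T$,
$$\mathbb E|P\phi(u)|^2=\operatorname{tr}(P\Sigma)\le\sqrt T\,\|\Sigma\|\le e_p^2\sqrt{(2p+1)!!\,c}.$$
For small $c$, some $u$ therefore satisfies $|(I-P)\phi(u)|\ge e_p-\eta$. We may assume that this bound is positive.

Let $\theta$ be the unit vector in the direction of $(I-P)\phi(u)$, and put $f=\langle\theta,\phi(\cdot)\rangle$. Then $f(x_t)=0$ for all $t$, and $f(u)\ge e_p-\eta$. With zero noise, the policy plays exactly $x_1,\dots,x_T$ against $f$. ∎

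## Appendix C. Proof of Theorem 9

Constants in this appendix depend only on $\kappa$ and $r$. Norms $\|\cdot\|_q$ refer to the uniform probability measure on the sphere.

Let $\mathcal H_m$ be the space of spherical harmonics of degree $m$, let $N_m$ be its dimension, and let $P_m$ be the Gegenbauer polynomial normalized by $P_m(1)=1$. We use the following standard facts (Atkinson and Han, 2012; Beckner, 1992, for the last one).

- The sequence $N_m$ is nondecreasing, $N_m\le d^m$, and $|P_m|\le1$ on $[-1,1]$.
- The reproducing kernel of $\mathcal H_m$ is $N_mP_m(\langle x,x'\rangle)$.
- The average of $g\in\mathcal H_m$ over the points at angle $t$ from $x$ is $P_m(\cos t)g(x)$.
- The monomial $s^m$ is a convex combination of $P_0,\dots,P_m$.
- For $g\in\mathcal H_m$, we have $\|g\|_4\le3^{m/2}\|g\|_2$.

It follows that $\kappa=\sum_mb_mP_m$, with $0\le b_m\le\kappa(L)L^{-m}$ for every $L\ge1$. The harmonic components of $f$ satisfy
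$$\|f_m\|_2\le\sqrt{b_m/N_m},\qquad\|f_m\|_\infty\le\sqrt{b_m}.$$
The fourth fact also shows that $P_j$ has leading coefficient at least one. Hence the $j$th Fourier coefficient $\lambda_j$ of $t\mapsto P_j(\cos t)$ is at least $2^{-j}$.

Fix $\varepsilon\le1/2$, and choose $p=O(\log(1/\varepsilon))$ with $\sum_{m>p}\sqrt{b_m}\le\varepsilon$.

**Step 1) An estimate from one great circle.** Let $\Gamma(t)=z\cos t+z'\sin t$, where $(z,z')$ is a uniformly random orthonormal pair. For a function $g$ on the sphere, write
$$\hat g(j)=\frac1{2\pi}\int_0^{2\pi}g(\Gamma(t))e^{-\mathrm ijt}\,dt.$$
With $g_{j,x}=P_j(\langle x,\cdot\rangle)$, define
$$Z(x)=\sum_{j=0}^p\frac{N_j}{\lambda_j}\operatorname{Re}\Big(\hat f(j)\,\overline{\hat g_{j,x}(j)}\Big).$$
The averaging and reproducing properties give
$$\mathbb E\,f(\Gamma(t))\,g_{j,x}(\Gamma(s))=P_j(\cos(t-s))\,f_j(x)/N_j.$$
Therefore $\mathbb EZ(x)=\sum_{j\le p}f_j(x)$, which is within $\varepsilon$ of $f(x)$.

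Harmonics of degree below $j$ do not contribute to $\hat f(j)$. Since each $\Gamma(t)$ is uniform, Jensen's inequality and the last fact give
$$\big(\mathbb E|\hat f(j)|^4\big)^{1/4}\le N_j^{-1/2}\sum_{m\ge j}3^{m/2}\sqrt{b_m},\qquad\big(\mathbb E|\hat g_{j,x}(j)|^4\big)^{1/4}\le3^{j/2}N_j^{-1/2}.$$
When we apply Cauchy–Schwarz to each term of $Z(x)$, the factors $N_j$ cancel. This leaves
$$\big(\mathbb EZ(x)^2\big)^{1/2}\le\sum_m(m+1)\,6^m\sqrt{b_m}\le C.$$

**Step 2) Computing the estimate from the cap.** By (1), the restriction of $f$ to any great circle is uniformly within $e_q$ of a trigonometric polynomial of degree $q$. Since $\kappa$ is entire, $e_q$ decays faster than any exponential.

To approximate $f(x)$, take a great circle through $\bar x$ and $x$, with angles measured from $\bar x$. Fix $h\in(0,1]$ with $\cos h\ge1-r$. Interpolate at the angles $t_l=lh/q$ for $|l|\le q$, all of which lie in the cap.

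The Lagrange basis functions are
$$\prod_{l\ne i}\frac{\sin((t-t_l)/2)}{\sin((t_i-t_l)/2)}.$$
The denominator has absolute value at least $(h/(\pi q))^{2q}(q!)^2\ge(h/(\pi e))^{2q}$. The interpolation error is therefore at most
$$\big(1+(2q+1)(\pi e/h)^{2q}\big)e_q\le C2^{-q}.$$

Apply this procedure at $2q+1$ equally spaced points of $\Gamma$, with $q\ge p$. The discrete Fourier transform then gives each $\hat f(j)$, $j\le p$, within $C2^{-q}$. The resulting error in $Z(x)$ is at most $C(p+1)(2d)^p2^{-q}$, uniformly in $x$. It is at most $\varepsilon$ for some $q=O(\log d\,\log(1/\varepsilon))$. One circle thus costs $O(\log^2d\,\log^2(1/\varepsilon))$ evaluations.

**Step 3) Completing the proof.** By (2), $f$ is $C$-Lipschitz. Take an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^d$ points. Draw $O(d\log(1/\varepsilon))$ groups of $O(\varepsilon^{-2})$ independent circles. Estimate each $f(x)$ by the median of the group averages of the computed $Z(x)$.

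By Chebyshev's inequality, each group average is within $3\varepsilon$ of $f(x)$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that, with probability at least $1-\varepsilon$, all medians on the net are within $3\varepsilon$. The net point with the largest estimate therefore has expected gap $O(\varepsilon)$. Committing to it gives
$$\mathbb ER_T\le C\varepsilon T+Cd\,\varepsilon^{-2}\log^2d\,\log^3(1/\varepsilon).$$

Take $\varepsilon=(d/T)^{1/3}\log^2T$. If $\varepsilon\le1/2$, then $d\le T$ and $1/\varepsilon\le T$, and the claim follows. Otherwise it follows from $R_T\le2T$. ∎
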